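# Sobol-MDA in high dimension: inconsistency, and a sharp threshold for the number of covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sobol-MDA estimates total Sobol indices from a single random forest, by projecting its trees instead of growing a new forest for each covariate. It is designed for a large number $p$ of covariates, but its consistency has been proved only for fixed $p$. We determine how far this guarantee extends. Under the split constraints of the original analysis, some tuning makes both the forest and the Sobol-MDA consistent in all sparse models if and only if $p=o(\log n)$. The lower bound comes from a model with one active covariate and one correlated proxy, where retraining remains consistent even for $p=\exp(n^{1/3})$. The failure also affects Breiman's unmodified splitting rule. With the default `mtry`, fully grown trees and $p\gg\log n$, a covariate of total Sobol index $0.02$ asymptotically receives an expected importance of at least $0.36$. Finally, in a linear model with independent covariates, we show that the projected forest converges at best logarithmically, while the retrained forest converges polynomially.

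**Keywords:** High dimension; Lower bounds; Projected forests; Random forests; Sobol indices; Variable importance

## 1 Introduction

One way to judge a covariate is to ask how much predictive accuracy is lost without it. For the squared error, this loss is the total Sobol index (Sobol', 1993; Homma and Saltelli, 1996). It can be estimated by growing a second random forest (Breiman, 2001) on the other covariates, which takes $p$ additional forests in total. Bénard, Da Veiga and Scornet (2022) showed that the cheaper mean decrease accuracy (MDA) converges to a different quantity when covariates are dependent. They proposed the Sobol-MDA, which removes a covariate by projecting the trees already grown, and proved that it is consistent for fixed $p$.

The saving matters when $p$ is large, so we ask how fast $p$ may grow with the sample size $n$. We first show that a projected tree cannot resolve much more than $\log n$ directions at once, whatever its splits. We then deduce that the Sobol-MDA can be inconsistent in a very sparse model unless $p=o(\log n)$, and we prove that this threshold is attained. Projection therefore saves a factor $p$ in computation, but can require exponentially many observations in $p$. Lastly, we measure the effect of the same obstruction on convergence rates in a linear model. All proofs are in the Supplementary Material.

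## 2 Context and Objectives

### 2.1 Projected Forests

Importance measures based on refitting are studied by Lei et al. (2018) and Williamson et al. (2023). Hooker et al. (2021) argue that reliable importance measures need at least one more model than the one being explained. Projection promises to avoid this cost. A query point is sent to both children whenever it meets a split on the removed covariate. Its prediction is the average response of the training points that reach the same nodes, and the descent stops just before there are no such points left.

Theorem 2 of Bénard, Da Veiga and Scornet (2022) gives consistency in fixed dimension for shallow trees, with two small changes to the splitting rule taken from Meinshausen (2006) and Wager and Athey (2018). Projection has since been used for Shapley effects (Bénard, Biau, Da Veiga and Scornet, 2022), local explanations (Amoukou and Brunel, 2022), and distributional forests (Bénard, Näf and Josse, 2024). The consistency theorems in these works also keep $p$ fixed. We know of no earlier limit on the dimension that the Sobol-MDA can handle.

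### 2.2 Forests in High Dimension

Forests themselves adapt to sparsity. They are consistent with $p$ far larger than $n$ in additive models (Klusowski and Tian, 2024) and under an impurity decrease condition (Chi et al., 2022). Our positive results on retraining use their type of argument and serve only as a benchmark.

The closest lower bound is due to Tan, Klusowski and Balasubramanian (2024). They prove that greedy trees need $\exp(\Omega(p))$ observations to learn pure interactions, and we borrow their idea of a coupling in which a useful covariate becomes exchangeable with the useless ones. Our situation differs in two respects. Our regression functions, with and without the removed covariate, are univariate, and CART learns both. Moreover, their argument counts the splits on one path, whereas a projected prediction uses a whole subtree, which may split on every covariate. We replace this count by a volume bound.

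That a strong covariate can mask a weaker one is well known (Louppe et al., 2013), and the Sobol-MDA was expected to reduce this effect through its finer partitions. Our objective is to find the dimension at which this refinement stops helping.

## 3 Sobol-MDA Theoretical Limitations

### 3.1 Sobol-MDA Definition

We consider a fixed regression model to which irrelevant covariates are added.

**Assumption 1** *We observe $n$ independent copies of $(X,Y)$, where $X\in[0,1]^p$, $Y=m(X)+\varepsilon$ and $\mathbb V[Y]>0$. For a fixed $s$, the function $m$ is a fixed continuous function of $X^{(1)},\dots,X^{(s)}$, and these covariates have a fixed density on $[0,1]^s$, bounded away from zero and infinity. The other covariates are uniform, mutually independent, and independent of the first $s$. The noise has a fixed law and is bounded, centered, and independent of $X$.*

For each $p$, this is a special case of the model of Bénard, Da Veiga and Scornet (2022), with constants that do not depend on $p$. Write $X^{(-j)}$ for $X$ without its $j$-th coordinate, and $m^{(-j)}(X^{(-j)})=\mathbb E[Y\mid X^{(-j)}]$. The total Sobol index is
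$$ST^{(j)}=\mathbb E[\{m(X)-m^{(-j)}(X^{(-j)})\}^2]/\mathbb V[Y].$$

The forest has $M_n$ trees, each grown on $a_n$ in-bag points drawn without replacement. Fix $\gamma\in[0,1/4]$ and $\delta\in[0,1)$. Each node independently draws a uniform set of candidate covariates, of size one with probability $\delta$ and of size $\texttt{mtry}_n$ otherwise. Thresholds are midpoints between consecutive in-bag values in the node. A split is admissible if each child receives at least a fraction $\gamma$ of the node's points. The tree takes the admissible split with the largest *gain*, that is, the largest decrease in empirical variance, and breaks ties uniformly at random.

A node is a leaf if it has depth $D_n\le\infty$ or fewer than $n_{\min}$ points, for a fixed $n_{\min}\ge2$. Breiman's splitting rule is $\gamma=\delta=0$, and the original consistency theorem takes $\gamma,\delta>0$. A *tuning* is a sequence $(a_n,M_n,D_n,\texttt{mtry}_n)$.

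**Assumption 2** *We have $p=p_n\to\infty$, $M_n\to\infty$, $\log p_n\le\sqrt{a_n}$, and $a_n\le(1-\kappa)n$ for a fixed $\kappa>0$.*

We number the levels of a tree from $0$ to $a_n-1$, repeating each leaf at all later levels. The tree prediction is denoted by $T$.

**Definition 1 (Projected tree)** *Let $x\in[0,1]^{p-1}$ have coordinates indexed by $k\ne j$. The point $x$ visits the root. At a visited node split along $j$, it visits both children. At any other visited split, it visits the child on its side of the threshold. The projected cell $C_\ell(x)$ is the box of points that visit the same nodes as $x$ down to level $\ell$. A cell is occupied if it contains $X_i^{(-j)}$ for some in-bag $i$. The prediction $T^{(-j)}(x)$ is the mean in-bag response in the last occupied cell of the sequence $C_0(x)\supset C_1(x)\supset\cdots$.*

This is the Projected-CART algorithm, including its rule for empty cells.

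**Definition 2 (Sobol-MDA)** *Let $F_i$ and $F_i^{(-j)}$ be the averages of $T(X_i)$ and $T^{(-j)}(X_i^{(-j)})$ over the trees for which $i$ is out of bag, or zero if there are none. Then*
$$\widehat S_n^{(j)}=\frac1{n\mathbb V[Y]}\sum_{i=1}^n\big\{(Y_i-F_i^{(-j)})^2-(Y_i-F_i)^2\big\}.$$

The original definition divides by the sample variance, which makes no difference for convergence in probability. The *retraining estimate* is given by the same formula, with $F_i^{(-j)}$ taken from a forest grown without covariate $j$, using the same tuning with `mtry` capped at $p-1$.

Define the out-of-bag risks
$$R_n=\mathbb E[\{F_1-m(X_1)\}^2],\qquad R_n^{(-j)}=\mathbb E[\{F_1^{(-j)}-m^{(-j)}(X_1^{(-j)})\}^2].$$
They control the Sobol-MDA through the elementary relations
$$\mathbb E[\widehat S_n^{(j)}]=ST^{(j)}+\frac{R_n^{(-j)}-R_n}{\mathbb V[Y]},\tag{3.1}$$
$$\mathbb E|\widehat S_n^{(j)}-ST^{(j)}|\le C\Big(n^{-1/2}+\sqrt{R_n}+\sqrt{R_n^{(-j)}}\Big).\tag{3.2}$$

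### 3.2 Sobol-MDA Inconsistency

We begin with a deterministic property of projection. Call a projected cell *$k$-occupied* if some in-bag point satisfies all of its constraints, except possibly the one on coordinate $k$. Let $J_k(x)$ be the $k$-th side of the last $k$-occupied cell of $x$, and $|J_k(x)|$ its length.

**Proposition 1** *For every tree with at most $a$ leaves and every set of $a$ in-bag points,*
$$\sum_{k\ne j}\int_{[0,1]^{p-1}}\log\frac1{|J_k(x)|}\,dx\le3\log a.$$

The $k$-th side of the cell used for prediction contains $J_k(x)$. When $p\gg\log a$, most directions are therefore almost uncut, however deep the tree is. This would be harmless if the tree favored the directions needed to estimate $m^{(-j)}$. But it was grown to estimate $m$, and the next example separates these two goals.

**Example 1** *Let $\theta\in(0,1)$, $\alpha\in(0,1/20]$, and let $K\ge1$ be an integer. Put $\phi(z)=(-1)^{\lfloor2Kz\rfloor}$. The vector $X$ has density $1+\theta\,\mathrm{sign}(2x^{(1)}-1)\,\phi(x^{(2)})$ on $[0,1]^p$, and*
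$$Y=m(X)=B\,|2X^{(1)}-1|^\alpha,\qquad B=\mathrm{sign}(2X^{(1)}-1).$$

Assumption 1 holds with $s=2$ and no noise. The vector $X^{(-1)}$ is uniform, and $|Y|$ is independent of $(B,X^{(-1)})$. Hence
$$\mathbb V[Y]=\frac1{1+2\alpha},\qquad m^{(-1)}(X^{(-1)})=\frac{\theta}{1+\alpha}\phi(X^{(2)}),\qquad ST^{(1)}=1-\frac{\theta^2(1+2\alpha)}{(1+\alpha)^2}.$$
For $\theta$ near one and $\alpha$ near zero, the proxy $X^{(2)}$ makes $X^{(1)}$ almost redundant.

Let $\rho_n$ be the probability that covariate 1 is a candidate at a node, and $\rho_n'$ the probability that covariate 2 is a candidate while covariate 1 is not. Put
$$\pi_n=\frac{\rho_n'}{\rho_n+\rho_n'},\qquad h_n=\frac{3\log a_n}{p_n-1}.$$
Then $\rho_n$ is of order $\texttt{mtry}_n/p_n$ and $\pi_n\le1/2$. If $\texttt{mtry}_n/p_n\to q>0$, then $\pi_n\to(1-q)/(2-q)$.

**Theorem 1** *In Example 1, suppose that Assumption 2 holds and $\rho_n\log a_n\to\infty$. Then, for every sequence of depths $D_n\le\infty$,*
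$$\sqrt{R_n^{(-1)}}\ \ge\ \frac{\theta}{1+\alpha}-\pi_n-\min\Big\{\frac{4h_n}{1-\theta},\ \frac{2h_n}{\log K}+\frac3{\sqrt K}\Big\}-o(1),$$
*where the second term of the minimum is infinite if $K=1$.*

Once a tree has separated the two values of $B$, the proxy looks exactly like an irrelevant covariate. Later splits on it are mixed with splits on $p-2$ others, and the projected cell runs out of data before the proxy is resolved. A tree can escape this by meeting the proxy before covariate 1, which happens with probability at most $\pi_n$.

### 3.3 Comparison with Retraining

Example 1 is easy for the forest itself, with or without the first covariate.

**Proposition 2** *Consider Example 1 under Assumption 2.*

*(i) If $\rho_n\min(D_n,\log a_n)\to\infty$, then $R_n\to0$.*

*(ii) If in addition $D_n\le(\log_2a_n)/20$, the retraining estimate converges to $ST^{(1)}$ in $\mathbb L^1$.*

*(iii) Conversely, if $\gamma>0$ and $R_n\to0$, then $\rho_n\log a_n\to\infty$.*

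Thus, for $\gamma>0$, Theorem 1 covers every tuning under Assumption 2 for which the forest is consistent. Combining Theorem 1 with part (i) and (3.1) gives the following bias.

**Corollary 1** *In Example 1, suppose that Assumption 2 holds, $p_n/\log a_n\to\infty$, and $\rho_n\min(D_n,\log a_n)\to\infty$. Then*
$$\mathbb E[\widehat S_n^{(1)}]\ \ge\ ST^{(1)}+(1+2\alpha)\Big(\frac\theta{1+\alpha}-\pi_n\Big)_+^2-o(1).$$

Since $\widehat S_n^{(1)}$ is bounded, a persistent bias rules out convergence in probability. Table 1 gives numerical values, which apply in particular to fully grown trees.

| `mtry` | $ST^{(1)}$ | Lower bound on $\liminf\mathbb E[\widehat S_n^{(1)}]$ |
|---|---|---|
| any value allowed by Corollary 1 | 0.02 | 0.25 |
| $\lfloor p/3\rfloor$ (default) | 0.02 | 0.36 |
| $p$ (bagging) | 0.02 | 1 |

Table 1: Corollary 1 for $\theta=0.99$ and $\alpha=0.01$.

**Remark 1 (Other stopping rules)** The proof of Theorem 1 uses only two properties of $T^{(-1)}(x)$: it lies in $[-1,1]$, and it depends on $x$ only through the sequence of its occupied cells. The bound therefore still holds if one averages across levels, or requires a minimum number of points per projected cell as in Amoukou and Brunel (2022).

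## 4 Threshold and Rates

### 4.1 Sobol-MDA Consistency

Below the logarithmic scale, a projected cell can be cut many times in every direction and remain occupied.

**Theorem 2** *Suppose that Assumptions 1 and 2 hold, $\gamma>0$, and $p_n=o(\log a_n)$. Take*
$$\texttt{mtry}_n=1,\qquad D_n=\Big\lfloor\frac{p_n}2\log\frac{\log a_n}{p_n}\Big\rfloor.$$
*Then $R_n\to0$, and $\widehat S_n^{(j)}\to ST^{(j)}$ in $\mathbb L^1$ for every fixed $j$.*

By taking $K$ large in Theorem 1, we obtain a converse with no gap.

**Corollary 2** *Let $\gamma>0$ and $p_n\to\infty$. The following statements are equivalent.*

*(a) Some tuning satisfying Assumption 2 gives $R_n\to0$ and $\widehat S_n^{(1)}\to ST^{(1)}$ in probability, for every model satisfying Assumption 1.*

*(b) $p_n=o(\log n)$.*

In the whole range where this guarantee is available, retraining needs only $o(\log n)$ additional forests.

### 4.2 Rates in the Linear Model

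The cusp in Example 1 lets a single split remove all the information carried by the proxy. The last result shows that projection is also costly in a smooth model with noise and independent covariates.

**Theorem 3** *Let $X$ be uniform and $Y=X^{(1)}+X^{(2)}+\varepsilon$, under Assumptions 1 and 2. Suppose that $\gamma,\delta>0$, $\texttt{mtry}_n/p_n\to q\in(0,1)$, and $p_n/\log a_n\to\infty$. There are constants $c_0,c,C>0$ such that, for $n$ large:*

*(i) for every depth $D_n\le\infty$, we have $R_n^{(-1)}\ge(\log a_n)^{-C}$;*

*(ii) if $D_n=\lfloor c_0\log a_n\rfloor$ and $M_n\ge\log a_n$, the retraining estimate has $\mathbb L^1$ error at most $a_n^{-c}$, whereas*
$$\mathbb E[\widehat S_n^{(1)}]-ST^{(1)}\ge(\log a_n)^{-C}.$$

Here the number of visited nodes grows geometrically, and a fixed fraction of them split on irrelevant covariates. The descent typically stops before $X^{(2)}$ has been halved more than $O(\log\log a_n)$ times. The proof uses the fact that CART cuts linear functions at midpoints (Biau, 2012). Soonaye, Pinot and Scornet (2026) describe the resulting split counts of population trees by Markov chains and branching processes, for a different purpose.

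**Remark 2 (Scope)** Our lower bounds concern the estimation of total Sobol indices. They do not show that recursive feature elimination fails, since that procedure lowers $p$ as it runs. We also leave open whether the default `mtry` can produce a nonvanishing bias when both the regression function and the density are smooth.

# Supplementary Material

We drop the index $n$ from the parameters and take $n$ large. Constants $c,C>0$ may change from line to line and do not depend on $n$. The point $X$ is independent of the trees. Throughout,
$$\eta=a^{-1/8},\qquad L=\lfloor(\log_2a)/20\rfloor.$$

## A Preliminary Lemmas

The first lemma reduces questions on the forest to a single tree.

**Lemma 1** *Under Assumptions 1 and 2, (3.1) and (3.2) hold. Moreover, for every bounded function $\chi$, with all functions evaluated at $X^{(-j)}$,*
$$\big(\mathbb E[\chi^2]\,R_n^{(-j)}\big)^{1/2}\ge\mathbb E[\chi\,m^{(-j)}]-|\mathbb E[\chi\,T^{(-j)}]|,\tag{A.1}$$
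$$R_n^{(-j)}\le\mathbb E[(T^{(-j)}-m^{(-j)})^2]+\|m\|_\infty^2(1-\kappa)^M.\tag{A.2}$$
*These two bounds also hold for $(R_n,T,m)$ evaluated at $X$. All four relations hold for the retrained forest.*

A box is *simple* if at most $\log_2a$ of its sides differ from $[0,1]$. It is *heavy* if it is simple and has probability at least $a^{-1/10}$. In any tree,
$$\mathbb P(X\text{ lies in a node of depth at most }L\text{ that is not heavy})\le2^{L+1}a^{-1/10}\le2a^{-1/20}.\tag{A.3}$$
Hats denote in-bag averages. The *population gain* of a split is its gain under the law of $(X,Y)$.

**Lemma 2** *Under Assumptions 1 and 2, the following event $\mathcal E$ has probability at least $1-e^{-\sqrt a}$. Every heavy box $A$ contains at least $\sqrt a$ in-bag points, and for every simple $A'\subset A$,*
$$|\hat{\mathbb P}(A'\mid A)-\mathbb P(A'\mid A)|\le\eta,\qquad|\hat{\mathbb E}[Y1_{A'}\mid A]-\mathbb E[Y1_{A'}\mid A]|\le\eta.$$
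*In addition, the empirical and population gains of any split of $A$ into simple boxes differ by at most $\eta$.*

We will use the following consequence. On $\mathcal E$, consider a heavy node of depth at most $L$, and a cut along a candidate covariate that leaves conditional probability at least $1/3$ on each side. It divides the in-bag points in the same way as some admissible split. Hence
$$\text{population gain of the chosen split}\ \ge\ \text{population gain of this cut}-2\eta.\tag{A.4}$$

*Proof of Lemma 1.* Condition on the subsample indices. The trees that omit observation 1 are independent of it, and each has the law of $T$. Thus $F_1^{(-j)}-m^{(-j)}(X_1^{(-j)})$ is orthogonal to $Y_1-m^{(-j)}(X_1^{(-j)})$, and likewise for $F_1$ and $m$. This gives (3.1).

All variables are bounded, so replacing the predictions in $\widehat S_n^{(j)}$ by their targets costs at most $C\{R_n^{1/2}+(R_n^{(-j)})^{1/2}\}$ in $\mathbb L^1$. What remains is an average of bounded independent variables with mean $ST^{(j)}$. This gives (3.2).

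Observation 1 belongs to every subsample with probability $\omega=(a/n)^M$. Therefore $\mathbb E[\chi(X_1^{(-j)})F_1^{(-j)}]=(1-\omega)\mathbb E[\chi T^{(-j)}]$, and the Cauchy–Schwarz inequality gives (A.1). Convexity of the square gives (A.2). The same arguments apply to the other two forests. ∎

*Proof of Lemma 2.* There are at most $\{p(a+1)^2\}^{\log_2a}$ closed simple boxes with endpoints in $a^{-1}\mathbb Z$. For each one, apply Hoeffding's inequality to $1_A$, $Y_+1_A$ and $Y_-1_A$. All deviations are at most $a^{-0.24}$, except with probability at most
$$6\{p(a+1)^2\}^{\log_2a}\exp(-ca^{0.52})\le e^{-\sqrt a}.$$
Any simple box lies between two grid boxes, the inner one possibly empty, whose probabilities differ by $O(\log a/a)$. Its deviations are therefore at most $2a^{-0.24}$. A heavy box then contains at least $a^{0.9}/2$ points, and conditional deviations within it are $O(a^{-0.14})=o(\eta)$.

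A gain has the form $s_1^2/f_1+s_2^2/f_2-(s_1+s_2)^2$, where $f_i=\mathbb P(A_i\mid A)$ and $s_i=\mathbb E[Y1_{A_i}\mid A]$ for the two children $A_i$. The map $(s,f)\mapsto s^2/f$, with value zero at the origin, is Lipschitz on $\{|s|\le\|Y\|_\infty f\}$. The last claim follows. ∎

## B Proof of the Sobol-MDA Inconsistency

### B.1 Proof of Proposition 1

Let $\mathcal F$ be the family of projected cells, at any level, that are $k$-occupied for some $k$. Fix a level and an in-bag point. The cells that this point makes $k$-occupied are those meeting the line through it in direction $k$. Along that line, the cell changes only at thresholds of splits on $k$. If the tree has $s_k$ such splits, the point accounts for at most $1+\sum_ks_k\le a$ cells in all. There are $a$ points and $a$ levels, so $\#\mathcal F\le a^3$.

Let $C^*(x)$ be the smallest member of $\mathcal F$ containing $x$. Its $k$-th side is contained in $J_k(x)$ for every $k$, so $\prod_k|J_k(x)|\ge\mathrm{vol}\,C^*(x)$. Each member of $\mathcal F$ contributes at most one to $\int dx/\mathrm{vol}\,C^*(x)$. By Jensen's inequality,
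$$\sum_{k\neq j}\int\log\frac1{|J_k(x)|}\,dx\le\log\int\frac{dx}{\mathrm{vol}\,C^*(x)}\le\log\#\mathcal F\le3\log a.\qquad∎$$

### B.2 Proof of Theorem 1

Write points of $[0,1]^{p-1}$ as $(z,w)$, where $z$ is coordinate 2 and $w$ collects coordinates $3,\dots,p$. Write $X^{(-1)}=(Z,W)$. Define
$$H_b(z)=\int_0^z\{1+b\theta\phi(t)\}\,dt\quad(b=\pm1),\qquad U_i=H_{B_i}(X_i^{(2)}).$$
Replacing every $X_i^{(2)}$ by $U_i$ produces the *reference sample*, which has the law of Example 1 with $\theta=0$. Its covariates $2,\dots,p$ are independent and uniform, and they are independent of $(X^{(1)},Y)$.

Grow the *reference tree* on this sample. Use the same subsample as the original tree and, at each node address, the same candidate set and tie-breaking variable. For tie-breaking, a split is identified by its covariate and the number of points sent left. Let $J(z,w)$ be the interval $J_2(z,w)$ for the reference tree and sample, with $j=1$. By exchangeability and Proposition 1,
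$$\mathbb E\log(1/|J(Z,W)|)\le h_n.\tag{B.1}$$

Let $\mathcal E'$ be the event that $\mathcal E$ holds for both samples and that $|2X_i^{(1)}-1|\ge a^{-2}$ for all in-bag $i$. Its probability tends to one.

**Lemma 3** *On $\mathcal E'$, let $A$ be a heavy box that constrains at most $L$ coordinates, none of them 1 or 2. In both samples, if covariate 1 is a candidate, the unique best admissible split of $A$ is along covariate 1 and separates the in-bag points according to $B$.*

Given $w$, follow its path from the root as long as the candidate sets avoid $\{1,2\}$. This path is the same in both trees. Let $v(w)$ be the first internal node on it whose candidate set meets $\{1,2\}$. Call $w$ *good* if a leaf is reached first, or if $v(w)$ is heavy, has depth at most $L$, and has covariate 1 as a candidate.

**Lemma 4** *On $\mathcal E'$, for every good $w$,*
$$\Big|\int_0^1\phi(z)T^{(-1)}(z,w)\,dz\Big|\le\int_0^1g(|J(z,w)|)\,dz,$$
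*where*
$$g(r)=\min\Big\{1,\ \frac2{1-\theta}\Big(\frac1r-1\Big),\ \frac5{2Kr}\Big\}.$$

*Proof of Theorem 1.* Given the data and $W$, the candidate sets along the path are drawn independently. The probability that the first one to meet $\{1,2\}$ misses covariate 1 is at most $\pi_n$. Using (A.3) and $\rho_nL\to\infty$,
$$\mathbb P(\mathcal E'\text{ fails or }W\text{ is not good})\le\pi_n+(1-\rho_n)^L+2a^{-1/20}+o(1)=\pi_n+o(1).$$
Since $|T^{(-1)}|\le1$, Lemma 4 yields
$$|\mathbb E[\phi(Z)T^{(-1)}(Z,W)]|\le\pi_n+\mathbb E\,g(|J(Z,W)|)+o(1).$$
For $r\in(0,1]$,
$$g(r)\le\frac{4\log(1/r)}{1-\theta},\qquad g(r)\le\frac{2\log(1/r)}{\log K}+\frac3{\sqrt K}.$$
The first bound follows from $e^t-1\le2t$ on $[0,1]$ and $g\le1$. The second follows by separating the cases $r<K^{-1/2}$ and $r\ge K^{-1/2}$. Take expectations using (B.1). Then apply (A.1) with $\chi=\phi(Z)$, for which $\mathbb E[\chi^2]=1$ and $\mathbb E[\chi m^{(-1)}]=\theta/(1+\alpha)$. ∎

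*Proof of Lemma 3.* Among all partitions of the in-bag points of $A$ into two groups, take one that maximizes the gain. It minimizes the within-group sum of squares. Let $y_-<y_+$ be the group means and $t=(y_-+y_+)/2$. Each response is strictly closer to the mean of its own group, since otherwise moving it and recomputing the means would lower the sum of squares. The groups are therefore $\{Y_i<t\}$ and $\{Y_i>t\}$.

Suppose that $t\ge0$, the other case being symmetric, and put $u=t^{1/\alpha}\le t^2$. Conditionally on $A$, the response is centered and exceeds $t$ with probability $(1-u)/2$. Moreover, $\{Y>t\}$ is an interval constraint on covariate 1. Let $f$ be the fraction of points in the upper group, and $\bar y$ the in-bag mean in $A$. Lemma 2 gives $|f-(1-u)/2|\le\eta$ and $|\bar y|\le\eta$. As $0<y_+\le1$,
$$t(1+u-2\eta)\le2t(1-f)=\bar y+(1-2f)y_+\le u+3\eta.$$
Consequently,
$$t\le\frac u{1+u}+5\eta\le\frac{\sqrt u}2+5\eta\le\frac t2+5\eta,$$
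so $t\le10\eta$. But on $\mathcal E'$, every in-bag response satisfies $|Y_i|\ge a^{-2\alpha}\ge a^{-1/10}>10\eta$. The optimal partition is thus the partition by sign.

Covariate 1 realizes this partition, and it is admissible because each sign has frequency within $\eta$ of $1/2$. No other covariate realizes it. Indeed, a split along another covariate has a child of conditional probability at least $1/2$. Each value of $B$ has probability at least $(1-\theta)/2$ in that child. Since $(1-\theta)/4>\eta$, the child contains in-bag points of both signs. ∎

*Proof of Lemma 4.* Fix a good $w$.

*Step 1: comparison of the trees.* A point $(z,w)$ visits only the common path and, if $v(w)$ exists, descendants of $v(w)$. By Lemma 3, both trees make the same split at $v(w)$. In every node below it, the in-bag points share one value $b$ of $B$. Since $H_b$ is increasing, these points are ordered in the same way by $X_i^{(2)}$ and by $U_i$. By induction, the two subtrees have the same shape, the same in-bag indices at each node, and the same split covariates. They differ only in the thresholds along covariate 2.

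Put $e(t)=\min\{\theta t/(1-\theta),\,1/(2K)\}$. The map $H_b$ fixes $0$ and $1$, has slopes $1\pm\theta$, and stays within $1/(2K)$ of the identity. Hence $|H_b^{-1}(t)-t|\le\min\{e(t),e(1-t)\}$. Thresholds are midpoints and $e$ is concave, so a reference threshold $t$ and the corresponding original threshold $t'$ satisfy
$$|t'-t|\le\min\{e(t),e(1-t)\}.\tag{B.2}$$

*Step 2: the intervals $J(\cdot,w)$ partition $[0,1]$.* We use the following observation, valid in either tree:

$(*)$ the sides $k\ge3$ of $C_{\ell+1}(z,w)$ are determined by $w$ and by the splits along these covariates at the nodes visited down to level $\ell$.

Fix $z_0$. Let $\tau$ be the level of the last 2-occupied reference cell of $(z_0,w)$, and put $J=J(z_0,w)$. For $z\in J$, the points $(z,w)$ and $(z_0,w)$ visit the same reference nodes down to level $\tau$. If level $\tau+1$ exists, then by $(*)$ the reference cell of $(z,w)$ at that level is not 2-occupied. So $J(z,w)=J$.

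*Step 3: the original prediction is constant on most of $J$.* Let $z_-<z_+$ be the endpoints of $J$, and put
$$J^\circ=\{z:\ z_-+e(z_-)<z<z_+-e(1-z_+)\}.$$
Every reference threshold along covariate 2 met by $(z_0,w)$ before level $\tau$ satisfies $t\le z_-$ or $t\ge z_+$. By (B.2) and the monotonicity of $e$, the original threshold satisfies $t'\le z_-+e(z_-)$ or $t'\ge z_+-e(1-z_+)$, respectively. Thus, for $z\in J^\circ$ and down to level $\tau$, the point $(z,w)$ visits the same addresses in the original tree as $(z_0,w)$ does in the reference tree.

If level $\tau+1$ exists, $(*)$ shows that the original cell of $(z,w)$ and the reference cell of $(z_0,w)$ at that level have the same sides $k\ge3$. The two samples agree on these coordinates, and no in-bag point satisfies all these constraints. The original cell is therefore unoccupied. All points $(z,w)$ with $z\in J^\circ$ have the same occupied cells, so $T^{(-1)}(\cdot,w)$ is constant on $J^\circ$.

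*Step 4: integration.* We have
$$\Big|\int_J\phi\Big|\le\min\Big\{1-|J|,\frac1{2K}\Big\},\qquad|J\setminus J^\circ|\le\min\Big\{\frac{\theta(1-|J|)}{1-\theta},\frac1K\Big\}.$$
By Step 3 and $|T^{(-1)}|\le1$,
$$\Big|\int_J\phi(z)T^{(-1)}(z,w)\,dz\Big|\le\min\Big\{|J|,\ \Big|\int_J\phi\Big|+2|J\setminus J^\circ|\Big\}\le|J|\,g(|J|).$$
Summing over the partition of Step 2 completes the proof. ∎

### B.3 Proof of Proposition 2

*(i) and (ii).* We treat two cases together. For the original tree, let $f=m$ and $k=1$. For the retrained tree, let $f=m^{(-1)}$ and $k=2$. For a node $A$, put $V(A)=\mathbb V[f\mid A]\le1$. We claim that some cut along $k$ leaves conditional probability at least $1/3$ on each side and has population gain at least $cV(A)^2$.

In the first case, cut at the conditional median. Since $m$ is increasing, the gain is $\mathbb E[|m-\mathrm{med}|\mid A]^2$, where $\mathrm{med}$ is the conditional median of $m$. This is at least $V(A)^2/4$, because $|m-\mathrm{med}|\le2$.

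In the second case, the design is uniform and $f$ takes two opposite values in $[-1,1]$. Hence $|f-\mathbb E[f\mid A]|\ge V(A)/2$ everywhere. The middle third of side 2 contains an interval of relative length at least $1/(6K)$ on which $f$ is constant. Across this interval, $t\mapsto\mathrm{Cov}(f,1\{X^{(2)}\le t\}\mid A)$ changes by at least $V(A)/(12K)$. At one endpoint its absolute value is at least $V(A)/(24K)$. The gain of a cut is at least four times this squared covariance, which proves the claim.

Condition on data in $\mathcal E$, and put $d=\min(D,L)$. Let $A_\ell$ be the node of $X$ at level $\ell$, and $V_\ell=\mathbb E[V(A_\ell)]$. The difference $V_\ell-V_{\ell+1}$ is the expected population gain at $A_\ell$. Covariate $k$ is a candidate there with probability at least $\rho_n$. By (A.3), (A.4) and Jensen's inequality, uniformly in $\ell<d$,
$$V_\ell-V_{\ell+1}\ge\rho_n\{cV_\ell^2-o(1)\}\ge\rho_n\{cV_d^2-o(1)\}.$$
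Summing gives $1\ge\rho_nd\,\{cV_d^2-o(1)\}$, so $V_d\to0$.

For (i), the conditional density of $X^{(1)}$ in a box is within a constant factor of the uniform density, and $m$ has slope at least $2\alpha$. So $V(A)$ is at least a constant times the squared length of side 1. This side of $A_d$ therefore tends to zero in probability, and so does the oscillation of $m$ on $A_d$. There is no noise, so both $T(X)$ and $m(X)$ lie in the range of $m$ on $A_d$, whatever the final depth. By (A.2), $R_n\to0$.

For (ii), we have $d=D$. By (A.3) and Lemma 2, the retrained prediction is within $\eta$ of $\mathbb E[f\mid A_d]$ with probability tending to one. Since $V_d\to0$, its risk tends to zero. We conclude with (A.2) and (3.2).

*(iii).* Suppose that $\rho_n\log a$ is bounded along a subsequence. Since $\gamma>0$, the tree has depth at most $C\log a$. Let $G$ be the event that the path of $X$ reaches a leaf without any candidate set meeting $\{1,2\}$. Along the subsequence, $\mathbb P(G)\ge(1-2\rho_n)^{C\log a}\ge c_1$ for some $c_1\in(0,1)$.

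Both $1_G$ and $T(X)1_G$ are functions of the tree and $W$, so they are independent of $X^{(1)}$. Take the centered function $\chi=B\,1\{|m(X)|>1-c_1/2\}$ of $X^{(1)}$. Then
$$|\mathbb E[\chi T]|\le(1-c_1)\mathbb E|\chi|,\qquad\mathbb E[\chi m]\ge(1-c_1/2)\mathbb E|\chi|.$$
By (A.1), $R_n$ does not tend to zero. ∎

## C Proof of the Consistency Threshold

### C.1 Proof of Theorem 2

The chosen depth satisfies $D/p\to\infty$ and $D=o(\log a)$. All boxes are simple, since $p=o(\log a)$. Condition on data in $\mathcal E$. Each child of a heavy node has conditional probability at least $\gamma-\eta\ge\gamma/2$. As $(\gamma/2)^D\ge a^{-1/10}$, induction shows that all nodes are heavy and that all leaves have depth $D$.

*Approximation error.* By the density bounds, each split shrinks the side being cut by a factor at most $1-c\gamma$. The number of splits along a given covariate on the path of $X$ is binomial with parameters $D$ and $1/p$. The first $s$ sides of the leaf of $X$ thus tend to zero in probability. The same holds for the corresponding sides of $C_D(X^{(-j)})$, which is contained in the projection of this leaf.

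It follows that cell averages of a continuous function of these coordinates converge to that function in $\mathbb L^2$. Cell averaging is an $\mathbb L^2$ contraction and continuous functions are dense, so this extends to bounded measurable functions of these coordinates. It applies to $m$ on the leaves and to $m^{(-j)}$ on the cells $C_D$.

*Estimation error.* Leaf means are within $\eta$ of their population values by Lemma 2. It remains to show that the box $\{x:x^{(-j)}\in C_D(X^{(-j)})\}$ is heavy with probability tending to one. In that case the cell is occupied, and its mean is also accurate to within $\eta$.

Let $N(x)$ be the number of internal nodes visited by $x$. Each is split along $j$ with probability $1/p$, so
$$\mathbb E[N(X^{(-j)})]\le\sum_{\ell<D}(1+1/p)^\ell\le pe^{D/p}\le\sqrt{p\log a}=o(L).$$
List the visited nodes in breadth-first order, and record the side taken at each split not along $j$. Given the tree, this binary word determines $C_D(x)$. Hence fewer than $2^{L+1}$ cells have $N\le L$. The probability that the box is not heavy is at most $\mathbb E[N]/L+2^{L+1}a^{-1/10}=o(1)$.

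Predictions are bounded, so both tree risks tend to zero. We conclude with (A.2) and (3.2). ∎

### C.2 Proof of Corollary 2

If (b) holds, apply Theorem 2 with $a_n=\lfloor n/2\rfloor$ and any $M_n\to\infty$.

Suppose that (a) holds and (b) fails. Then $h_n\le h<\infty$ along a subsequence. Take Example 1 with $\theta=0.99$, $\alpha=0.01$, and $K$ so large that $2h/\log K+3/\sqrt K\le0.01$. Since $R_n\to0$, Proposition 2(iii) gives $\rho_n\log a_n\to\infty$. Theorem 1 and $\pi_n\le1/2$ then give $R_n^{(-1)}\ge0.47^2-o(1)$ along the subsequence. By (3.1), the bias of the bounded variable $\widehat S_n^{(1)}$ eventually exceeds $0.2$ there. This contradicts (a). ∎

## D Proof of Theorem 3

Put $c_0=1/\{40\log(2/\gamma)\}$ and $L_0=\lfloor c_0\log a\rfloor\le L$. We grow the tree without a depth limit, so that the tree of depth $D$ is its truncation. For a node $v$, let $\nu_k(v)$ be the number of splits along $k$ on the path leading to it.

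**Lemma 5** *On $\mathcal E$, every node of depth at most $L_0$ is heavy and has the following properties.*

*(a) Each child keeps at most a fraction $1-\gamma/2$ of the side being cut.*

*(b) The split is along 1 or 2 whenever one of them is a candidate.*

*(c) For $k=1,2$, side $k$ has length $(1+o(1))2^{-\nu_k}$, uniformly over these nodes.*

*(d) If $\nu_2>\nu_1$ and covariate 1 is a candidate, the split is along 1.*

Fix data in $\mathcal E$ and a value $w$ of coordinates $3,\dots,p$. Let $\mathcal V_\ell$ be the set of nodes visited at level $\ell$ by $(0,w)$ when $j=1$, and let $N_\ell=\#\mathcal V_\ell$. The next lemma shows that many nested splits along covariate 2 are unlikely while $N_\ell$ is small.

**Lemma 6** *There are constants $\zeta>2$, $b>0$ and $\beta\in(0,1)$, depending only on $q$ and $\delta$, such that*
$$\Phi_\ell=N_\ell^{-b}\sum_{v\in\mathcal V_\ell}\zeta^{\max\{\nu_2(v),\,\nu_1(v)+1\}}$$
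*satisfies $\mathbb E[\Phi_{\ell+1}\mid\text{splits above level }\ell]\le(1-\beta)\Phi_\ell$ for all $\ell<L_0$.*

*Proof of Theorem 3(i).* Put $N^*=\lceil C_1\log a\rceil$ and $r=\lceil C_2\log\log a\rceil$. Choose $C_1$ and $C_2$ so large that
$$e^{-\delta N^*/16}\le a^{-1},\qquad(1-\gamma/2)^{\delta N^*/4}\le a^{-3},\qquad(2N^*)^b(2/\zeta)^r\to0.$$
Draw $w$ uniformly, and let $\sigma$ be the first level with $N_\sigma\ge N^*$. We exclude four events in turn.

1. *$\sigma\ge L_0$.* In this case $\Phi_{L_0-1}\ge(N^*)^{-b}$. Since $\Phi_0=\zeta$, Lemma 6 bounds the probability by $\zeta(N^*)^b(1-\beta)^{L_0-1}=O(a^{-c})$.

2. *Some node of $\mathcal V_\sigma$ has $\nu_2\ge r$.* Since $N_\sigma\le2N^*$, this implies $\Phi_\sigma\ge\zeta^r(2N^*)^{-b}$. By the maximal inequality for nonnegative supermartingales, the probability is at most $\zeta^{1-r}(2N^*)^b=o(2^{-r})$.

3. *Fewer than $\delta N^*/4$ distinct covariates $k\ge3$ are split in $\mathcal V_\sigma$.* Reveal the splits of $N^*$ of these nodes one at a time. We have $N^*+2\le p/2$. Each node therefore has conditional probability at least $\delta/2$ of drawing a single candidate $k\ge3$ that the previous ones did not use. By Chernoff's bound, the probability is at most $e^{-\delta N^*/16}\le1/a$.

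4. *The cell $C_{\sigma+1}(0,w)$ is occupied.* Outside the previous events, Lemma 5(a) shows that its projection on coordinates $3,\dots,p$ has volume at most $a^{-3}$. A tree has at most $a^2$ occupied cells over all levels. Those with such a small projection cover a set of $w$ of measure at most $1/a$.

Together with the complement of $\mathcal E$, these events have probability $o(\lambda)$, where $\lambda=2^{-r-1}$. Outside them, every node of $\mathcal V_{\sigma+1}$ has $\nu_2\le r$, so its second side contains $[0,\lambda]$ by Lemma 5(c). All points $(z,w)$ with $z\le\lambda$ then have the same cells down to level $\sigma+1$, and the last of these is unoccupied. Hence $T^{(-1)}(\cdot,w)$ is constant on $[0,\lambda]$, whatever the truncation depth.

Take $\chi(z)=1_{(\lambda/2,\lambda]}(z)-1_{[0,\lambda/2]}(z)$. Since $m^{(-1)}(z,w)=1/2+z$ and predictions are bounded,
$$\mathbb E[\chi^2]=\lambda,\qquad\mathbb E[\chi m^{(-1)}]=\lambda^2/4,\qquad|\mathbb E[\chi T^{(-1)}]|=o(\lambda^2).$$
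By (A.1), $R_n^{(-1)}\ge(1-o(1))\lambda^3/16\ge(\log a)^{-C}$. ∎

*Proof of Theorem 3(ii).* Here $D=L_0$. On $\mathcal E$, at each node on the path of $X$, each $k\in\{1,2\}$ is split with conditional probability at least $\rho_n'$. By Lemma 5(c), the expected squared length of side $k$ of the leaf is at most $2(1-3\rho_n'/4)^{L_0}=O(a^{-c})$. Leaf means are accurate to within $\eta$. With (A.2) and $M\ge\log a$, this gives $R_n=O(a^{-c})$.

The proof of Lemma 5(a)–(c) is unchanged when covariate 1 is deleted, so the retrained forest also has risk $O(a^{-c})$. The two claims follow from (3.2), and from (3.1) with part (i). ∎

*Proof of Lemma 5.* The design is uniform. As in Section C.1, induction gives (a) and shows that every node of depth at most $L_0$ has volume at least $(\gamma/2)^{L_0}\ge a^{-1/40}$. Each of its sides is at least this long.

A cut along $k\ge3$ has zero population gain. A cut along $k\in\{1,2\}$, at relative position $u$ in a side of length $l$, has population gain
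$$\frac{l^2u(1-u)}4=\frac{l^2}{16}-\frac{l^2}4\Big(u-\frac12\Big)^2.$$
Apply (A.4) to the midpoint cut. Since $l^2\ge a^{-1/20}\gg\eta$, we obtain (b). We also obtain $(u-1/2)^2\le8a^{-3/40}$ for each chosen split along 1 or 2. As $L_0a^{-3/80}\to0$, this proves (c). If $\nu_2>\nu_1$, side 1 is at least $2-o(1)$ times as long as side 2, and (A.4) gives (d). ∎

*Proof of Lemma 6.* We have $\rho_n\to(1-\delta)q$ and $\rho_n'\to(1-\delta)q(1-q)$. Choose $2<\zeta<1+1/(1-q)$. Then, for some $\beta>0$,
$$\max\{1-\rho_n',\ 1-\rho_n-\rho_n'+\zeta\rho_n'\}\le1-2\beta.$$
All expectations below are conditional on the splits above level $\ell$. Let $\xi(v)=\zeta^{\max\{\nu_2(v),\nu_1(v)+1\}}$, and let $\xi'(v)$ be the sum of $\xi$ over the visited children of $v$. We always have $\xi'(v)\le2\zeta\xi(v)$.

If $\nu_2\le\nu_1$, the node is split along 1 with probability at least $\rho_n'$, and any other split leaves $\xi$ unchanged. If $\nu_2>\nu_1$, Lemma 5 shows that it is split along 1 with probability $\rho_n$. It is split along 2, which multiplies $\xi$ by $\zeta$, with probability $\rho_n'$. On the event $N_{\ell+1}=N_\ell$, no visited node is split along 1. In both cases, therefore,
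$$\mathbb E[\xi'(v)1\{N_{\ell+1}=N_\ell\}]\le(1-2\beta)\xi(v).\tag{D.1}$$

The increment $N_{\ell+1}-N_\ell$ stochastically dominates a binomial variable with parameters $N_\ell$ and $\rho_n'$. By Chernoff's bound,
$$\mathbb E\Big[\Big(\frac{N_\ell}{N_{\ell+1}}\Big)^b1\{N_{\ell+1}>N_\ell\}\Big]\le\min\Big\{\Big(1+\frac1{N_\ell}\Big)^{-b},\ e^{-\rho_n'N_\ell/8}+\Big(1+\frac{\rho_n'}2\Big)^{-b}\Big\}.$$
As $b\to\infty$, the right side tends to zero uniformly in $N_\ell$: use the second term for large $N_\ell$ and the first for the finitely many other values. Fix $b$ so that it is at most $\beta/(2\zeta)$. Combining this with (D.1),
$$\mathbb E[\xi'(v)N_{\ell+1}^{-b}]\le(1-\beta)\,\xi(v)N_\ell^{-b}.$$
Summing over $v\in\mathcal V_\ell$ proves the lemma. ∎
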